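\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Regret of UCB with Side-Information:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter can learn its best channel faster if it measures a quantity, such as interference, that is correlated with the rate. Hanawal and Darak proposed the algorithm UCBwSI for this purpose and stated a regret bound for it in the Gaussian case. We show that this bound is false in full generality, because a Student quantile in it is evaluated one sample too late. We give a short, self-contained proof of the bound with that sample count lowered by one, for all instances and horizons and with the original constants. The proof also yields the bound exactly as stated for every horizon up to $10^{36}$, and for all horizons if no gap exceeds $10^4$ residual standard deviations. It examines only the last play of each sub-optimal arm and imports no result from control variate theory.
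\end{abstract}

\section{Introduction}

The rate of a wireless channel varies with interference and fading, and a transmitter can often measure one of these. If the mean of this side-information is known, regressing the rate on it reduces the noise variance from $\sigma^2$ to $(1-\rho^2)\sigma^2$, where $\rho$ is the correlation. Hanawal and Darak \cite{HD} built the bandit algorithm UCBwSI on this fact. Their main result \cite[Thm.~1]{HD} bounds its regret in terms of the reduced variances.

The proof in \cite[App.~C]{HD} imports three propositions from control variate theory \cite{Nelson}. They hold for a fixed number of samples, but are applied at sample counts that the algorithm chooses from the same data. The proof also evaluates the confidence width of an arm after its last play, although that play was decided by the width before it. The first problem can be repaired. The second makes the statement false, so we cannot prove it in its full printed generality. Our contributions are the following.

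\begin{itemize}
\item Theorem~\ref{thm:main}(a) proves the bound for all instances and horizons, with unchanged constants, when the quantile is evaluated before the last play. The proof compares two indices in a single round. It needs no unbiasedness property and no sum over rounds.
\item Theorem~\ref{thm:main}(b) proves the bound exactly as printed, unless the horizon exceeds $10^{36}$ and, in addition, some gap exceeds $10^4$ residual standard deviations.
\item Proposition~\ref{prop:false} shows that the printed bound fails without some such restriction, even if its constants are enlarged.
\end{itemize}

\subsection{Related Work}

The closest work to \cite{HD} is that of Verma and Hanawal \cite{VH}, who state a bound of the same form for bandits with control variates. The setting is extended in \cite{VHR} to control variates that are only sometimes observed. We know of no earlier counterexample to the bound of \cite{HD}, and of no proof of a corrected version.

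Gaussian bandits with unknown variances are analyzed in \cite{ACF,CHK}, and with surrogate rewards in \cite{JPZL}. These papers use other indices. We treat the sub-optimal arm as in \cite{CHK}, with separate bad events for the mean and the variance at each sample count. The finite-time bound of \cite{CHK} involves the variance of the optimal arm, which the bound studied here does not allow.

For the optimal arm we use the scale-invariant martingale of Lai \cite{Lai}, which builds on the mixture method of Robbins and Siegmund \cite{RS}. Wang and Ramdas \cite{WR} explain this martingale and the truncation it requires, and Lindon et al.\ \cite{LHTB} develop invariant martingales for regression. We derive the version we need. The transform $d\log(1+z^2/d)$, which underlies our estimates of Student quantiles, was studied by Wallace \cite{Wallace}.

\section{Problem Setup}

There are $K\ge2$ arms. The $r$-th play of arm $i$ reveals a reward $X_{r,i}$ and side-information $W_{r,i}$. For each arm these pairs are i.i.d.\ and jointly Gaussian, with means $(\mu_i,\omega_i)$, reward variance $\sigma_i^2$, correlation $\rho_i$ and $\mathrm{Var}(W_{r,i})>0$. Only the $\omega_i$ are known to the learner. Let $i^\star$ be the best arm, and put
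\[
\Delta_i=\mu_{i^\star}-\mu_i,\qquad \tau_i^2=(1-\rho_i^2)\sigma_i^2 .
\]
Let $N_i(t)$ count the plays of arm $i$ in rounds $1,\dots,t$. The regret is $\Reg_T=\sum_i\Delta_i\,\E N_i(T)$. Sums over arms run over those with $\Delta_i>0$.

\section{Algorithm for Gaussian Distributions}

Fix an arm and drop its subscript. Given $s\ge4$ pairs with sample means $\hat\mu_s$ and $\hat\omega_s$, regress $X_r$ on $1$ and $W_r-\omega$ by least squares. Let $\hat\beta_s$ be the slope and $\mathrm{RSS}_s$ the residual sum of squares. The control variate estimator is the intercept
\[
\hat\mu^c_s=\hat\mu_s+\hat\beta_s(\omega-\hat\omega_s),
\]
and its variance is estimated by\footnote{These are the estimators of \cite{Nelson}, whose properties \cite{HD} quotes, and the slope is that of \cite[App.~B]{HD}. We treat two displays of \cite{HD} as misprints, since they do not give the Student law on which the algorithm is built. Its Eq.~(6) centers the denominator of the slope at $\omega$ instead of $\hat\omega_s$, and its Prop.~1 prints a last factor for $\hat\nu_s$ that grows with $s$.}
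\[
\hat\nu_s=\frac{\mathrm{RSS}_s}{s-2}\left(\frac1s+\frac{(\hat\omega_s-\omega)^2}{\sum_{r\le s}(W_r-\hat\omega_s)^2}\right).
\]
Write $1/n_s$ for the factor in parentheses, so that $n_s\le s$. Write $\mathsf t_d$ for Student's law with $d$ degrees of freedom. We use two elementary facts, proved in Appendix~\ref{app:cv}.

\begin{lem}\label{lem:rep}
For each $s\ge4$,
\[
\hat\mu^c_s=\mu+\frac{\tau G_s}{\sqrt{n_s}},\qquad
\hat\nu_s=\frac{\tau^2Q_s}{(s-2)n_s},
\]
and $s/n_s=1+\Theta_s^2/(s-1)$, where $G_s\sim N(0,1)$, $Q_s\sim\chi^2_{s-2}$ and $\Theta_s\sim\mathsf t_{s-1}$ are independent. In particular, $Z_s=G_s/\sqrt{Q_s/(s-2)}$ has law $\mathsf t_{s-2}$.
\end{lem}

\begin{lem}\label{lem:tail}
If $Z\sim\mathsf t_d$, $v\ge0$ and $p=\PP(Z>v)$, then
\[
2p\le(1+v^2/d)^{-d/2}\le3\sqrt{2\pi}\,p^{23/24}.
\]
Moreover, $\PP(G>v)\le p$ for $G\sim N(0,1)$.
\end{lem}

\subsection{Algorithm: UCBwSI}

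We take the exploration parameter $\alpha=2$, as in \cite[Thm.~1]{HD}. For $t\ge2$, let $V_{t,s}$ be the $(1-t^{-2})$-quantile of $\mathsf t_{s-2}$. It is positive and increases with $t$. Define
\[
U_i(t,s)=\hat\mu^c_{s,i}+V_{t,s}\sqrt{\hat\nu_{s,i}} .
\]
UCBwSI starts with four plays of every arm. In each later round $t+1$ it plays an arm that maximizes $U_i(t,N_i(t))$. Throughout, $T\ge4K$, so the initial plays are complete.

\subsection{Analysis of UCBwSI}

The bound stated in \cite[Thm.~1]{HD} is
\begin{equation}\label{eq:bound}
\Reg_T\le8\sum_i\left(\frac{V_{T,T}^2\,C_{T,i}\,\tau_i^2}{\Delta_i}+\frac{\Delta_i\pi^2}{3}+\Delta_i\right),
\end{equation}
where
\begin{equation}\label{eq:C}
C_{T,i}=\E\big[V_{T,N_i(T)}^2\big]\big/V_{T,T}^2 .
\end{equation}
The next lemma, also proved in Appendix~\ref{app:cv}, covers all sample counts at once. It bounds the probability that the index of an arm ever lies below its mean after $k$ rounds have been spent on other arms.

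\begin{lem}\label{lem:max}
For $k\ge2$, let $B_k$ be the event that $Z_s<-V_{s+k,s}$ for some $s\ge4$. Then
\[
\PP(B_k)\le24k^{-2}+3k^{-4/3}.
\]
\end{lem}

We can now state the regret bound, which is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Run UCBwSI with $\alpha=2$ for $T\ge4K$ rounds.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:bound} always holds if $N_i(T)$ in \eqref{eq:C} is replaced by $\max\{N_i(T)-1,4\}$.
\item[(b)] Inequality \eqref{eq:bound} holds with \eqref{eq:C} unchanged if $T\le10^{36}$, or if $\Delta_i\le10^4\tau_i$ for every arm $i$.
\end{itemize}
\end{thm}

One sample matters because, for fixed $s$, the quantile $V_{T,s}$ grows like $T^{2/(s-2)}$. Thus $V_{T,s}/V_{T,s+1}$ is unbounded. Appendix~\ref{app:false} turns this into a counterexample.

\begin{prop}\label{prop:false}
For every sufficiently large $T$ there is a two-armed instance, with gap $\Delta$, in which $\Reg_T>99\Delta$ while the right side of \eqref{eq:bound}, with $C_{T,i}$ as in \eqref{eq:C}, is less than $67\Delta$.
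\end{prop}

\begin{rem}\label{rem:explicit}
The proof of Theorem~\ref{thm:main} also gives a bound that involves neither quantiles nor the law of $N_i(T)$:
\[
\Reg_T\le\sum_i\Delta_i\left(\frac{4\log T}{\log\big(1+\Delta_i^2/(8\tau_i^2)\big)}+34\right).
\]
The fraction is read as zero when $\tau_i=0$.
\end{rem}

\section{Conclusions}

The factor $1-\rho_i^2$ and the constants claimed for UCBwSI in \cite{HD} are valid once the quantile is taken before the last play of each arm. They follow from one comparison of indices and one maximal inequality. The correction is needed in general, but not at any horizon up to $10^{36}$. We have not optimized the thresholds in Theorem~\ref{thm:main}(b).

\appendices

\section{Control Variates and Student Tails}\label{app:cv}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Write $X_r=\mu+\beta(W_r-\omega)+\tau\xi_r$, where the $\xi_r$ are i.i.d.\ $N(0,1)$ and independent of the whole sequence $W=(W_r)$. Let $H_s\subset\mathbb R^s$ be the hyperplane orthogonal to $(W_r-\omega)_{r\le s}$. Let $a_s$ and $Y_s$ be the projections of $(1,\dots,1)$ and $(\xi_1,\dots,\xi_s)$ onto $H_s$. Then
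\[
|a_s|^2=s-\frac{s^2(\hat\omega_s-\omega)^2}{\sum_{r\le s}(W_r-\omega)^2}=n_s .
\]
Put $G_s=\langle a_s,Y_s\rangle/\sqrt{n_s}$ and $Q_s=|Y_s|^2-G_s^2$. The reward vector projects to $\mu a_s+\tau Y_s$. Regressing this on $a_s$ gives the intercept $\mu+\tau G_s/\sqrt{n_s}$ and $\mathrm{RSS}_s=\tau^2Q_s$. Given $W$, the vector $Y_s$ is standard Gaussian in a space of dimension $s-1$. So $G_s$ and $Q_s$ have the stated laws and are independent of each other and of $W$. Finally, take $\Theta_s$ to be the usual one-sample Student statistic of $(W_r-\omega)_{r\le s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Take independent $G\sim N(0,1)$ and $Q\sim\chi^2_d$, and put $L=v\sqrt{Q/d}$. Then $p=\PP(G>L)$ and
\[
(1+v^2/d)^{-d/2}=\E e^{-L^2/2}=\sqrt{2\pi}\,\E[G\one_{\{G>L\}}].
\]
The lower bound follows from $2\PP(G>x)\le e^{-x^2/2}$ for $x\ge0$. The upper bound is H\"older's inequality, since $\E G_+^{24}=23!!/2<3^{24}$. The last claim is Jensen's inequality for the convex function $y\mapsto\PP(G>v\sqrt y)$, applied to $Q/d$.
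\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
We keep the notation of the first proof. Padding with zeros gives $H_s\subset H_{s+1}$, and $a_s,Y_s$ are the projections of $a_{s+1},Y_{s+1}$ onto $H_s$. Hence
\[
\mathcal F_s=\sigma(W,Y_s)\quad\text{and}\quad\mathcal G_s=\sigma(W,Y_s/|Y_s|)\subset\mathcal F_s
\]
are filtrations. Since $a_{s+1}-a_s\perp H_s$, the next increment of $\langle a_s,Y_s\rangle$ has law $N(0,n_{s+1}-n_s)$ given $\mathcal F_s$. By Tonelli's theorem, the nonnegative variables
\[
\Lambda_s=\int_{\mathbb R}e^{\lambda\langle a_s,Y_s\rangle-\lambda^2n_s/2}\frac{d\lambda}{\sqrt{2\pi}}=\frac{e^{G_s^2/2}}{\sqrt{n_s}}
\]
therefore satisfy $\E[\Lambda_{s+1}\mid\mathcal F_s]=\Lambda_s$. The ratio $G_s/|Y_s|$ is $\mathcal G_s$-measurable, while $|Y_s|^2\sim\chi^2_{s-1}$ is independent of $\mathcal G_s$. So
\begin{align*}
M_s:=\E[\Lambda_s\mid\mathcal G_s]
&=n_s^{-1/2}\big(1-G_s^2/|Y_s|^2\big)^{-(s-1)/2}\\
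&=n_s^{-1/2}\big(1+Z_s^2/(s-2)\big)^{(s-1)/2},
\end{align*}
and $\E[M_{s+1}\mid\mathcal G_s]=M_s$ by the tower property.

To make this process integrable, let $v=V_{k,26}$ and restrict to $J=\{|Z_{26}|\le v\}\in\mathcal G_{26}$. The density of $Z_{26}$ is $c(1+z^2/24)^{-25/2}$, where $c=\E\sqrt{Q_{26}/24}/\sqrt{2\pi}\le1/\sqrt{2\pi}$. Lemma~\ref{lem:rep} gives $\E n_{26}^{-1}=(1+1/23)/26<1/24$, and Lemma~\ref{lem:tail} gives $v\le\sqrt{24}\,k^{1/12}$. Thus $(M_s\one_J)_{s\ge26}$ is a nonnegative martingale with mean
\[
2vc\,\E n_{26}^{-1/2}\le2k^{1/12}/\sqrt{2\pi}.
\]
If $Z_s<-V_{s+k,s}$, then Lemma~\ref{lem:tail}, $n_s\le s$ and $s+k\ge2\sqrt{sk}$ give
\[
M_s\ge\frac{(s+k)^{23/12}}{3\sqrt{2\pi s}}\ge\frac{2k^{17/12}}{3\sqrt{2\pi}}.
\]
By Ville's maximal inequality, a nonnegative martingale of mean $a$ ever reaches level $b$ with probability at most $a/b$. So the probability that $J$ occurs and $Z_s<-V_{s+k,s}$ for some $s\ge26$ is at most $3k^{-4/3}$. The event $J^c$ adds $2k^{-2}$, and each of the $22$ values $4\le s\le25$ adds at most $k^{-2}$.
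\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a sub-optimal arm $i$. Put $\kappa=8\tau_i^2/\Delta_i^2$, $m=N_i(T)-1$ and
\[
\mathcal E=\{21\le m\le\kappa V_{T,m}^2\}.
\]
Let $B_k$ be the events of Lemma~\ref{lem:max} for arm $i^\star$. They decrease with $k$. For arm $i$ and a fixed $s$, define
\[
A_s=\{G_s>V_{T,s}\}\cup\{Q_s>2(s-2)\}\cup\{s/n_s>4/3\}.
\]
By Lemma~\ref{lem:tail}, the first and third events have probabilities at most $T^{-2}$ and $(3/4)^{(s-1)/2}$. By Markov's inequality for $e^{Q_s/4}$, the second has probability at most $(2/e)^{(s-2)/2}$. Hence
\[
\PP(A_s)\le T^{-2}+2q^{s-2},\qquad q=\sqrt3/2 .
\]

Suppose that $m\ge21$ and that neither $A_m$ nor $B_m$ occurs. Let $t+1\le T$ be the last round in which arm $i$ is played, and let $s=N_{i^\star}(t)$. Since $s+m\le t$ and $B_m$ fails, $U_{i^\star}(t,s)\ge\mu_{i^\star}$. Since arm $i$ is chosen and $A_m$ fails,
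\[
\Delta_i\le U_i(t,m)-\mu_i\le\tau_i\sqrt{\frac4{3m}}\,(1+\sqrt2)\,V_{T,m}.
\]
As $\frac43(1+\sqrt2)^2<8$, the event $\mathcal E$ occurs. Therefore, on every sample path,
\[
m-20\le(m-20)\one_{\mathcal E}+\sum_{s=21}^T(s-20)\one_{A_s}+\sum_{k\ge21}\one_{B_k}.
\]
The two sums have total expectation at most
\begin{multline*}
\frac12+\frac{2q^{19}}{(1-q)^2}+\int_{20}^\infty\big(24y^{-2}+3y^{-4/3}\big)\,dy\\
<0.5+7.3+4.6<13 .
\end{multline*}
We conclude that
\begin{equation}\label{eq:key}
\E N_i(T)\le34+\E[(m-20)\one_{\mathcal E}].
\end{equation}

\noindent\textbf{Part (a).} On $\mathcal E$ we have $m-20\le\kappa V_{T,m}^2$, and $34<8(\pi^2/3+1)$. Multiply \eqref{eq:key} by $\Delta_i$ and sum over the arms.

\smallskip
\noindent\textbf{Part (b).} In the same way, it suffices to show that $m-20\le\kappa V_{T,m+1}^2$ on $\mathcal E$. This is a deterministic statement about quantiles. Put $d=m-2\ge19$ and $x=V_{T,m+1}^2/(d+1)$.

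Suppose first that $1+x>e^{17}$. Lemma~\ref{lem:tail} gives $T^2\ge(1+x)^{10}$, so $T>e^{85}>10^{36}$. The second hypothesis of (b) must then hold, so $\kappa\ge8\cdot10^{-8}$. Thus $\kappa x>1$ and $\kappa V_{T,m+1}^2>m-1$.

Now suppose that $1+x\le e^{17}$. If $Z\sim\mathsf t_d$, a change of variables shows that $(d-1)\log(1+Z^2/d)$ has density
\[
f_d(u)\propto e^{-u/2}\big(e^{u/(d-1)}-1\big)^{-1/2},\qquad u>0.
\]
With $\gamma=d/(d-1)$ and $z=e^{u/d}$, the ratio $(f_{d+1}/f_d)^2$ is proportional to $(z^\gamma-1)/(z-1)$. This increases with $z$ by convexity. So $f_{d+1}$ stochastically dominates $f_d$. Comparing their $(1-2T^{-2})$-quantiles gives
\[
V_{T,m}^2/d\le(1+x)^\gamma-1\le\gamma x\,e^{17/(d-1)}.
\]
Hence
\[
\frac{V_{T,m+1}^2}{V_{T,m}^2}\ge\Big(1-\frac1{d^2}\Big)e^{-17/(d-1)}\ge1-\frac{20}m .
\]
The last step holds because $m/(m-2)^2+17m/(m-3)$ decreases in $m$ and is below $20$ at $m=21$. Multiplying by $\kappa V_{T,m}^2\ge m$ finishes the proof.\hfill$\square$

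\smallskip
For Remark~\ref{rem:explicit}, Lemma~\ref{lem:tail} gives $V_{T,m}^2\le m(T^{4/(m-2)}-1)$. On $\mathcal E$ this forces $m-2\le4\log T/\log(1+1/\kappa)$, which we insert in \eqref{eq:key}.

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

We use two standard properties of Student's law. First, the tail probability of $\mathsf t_d$ at any $x>0$ decreases with $d$ \cite{Pinelis}, so $V_{T,s}$ decreases with $s$. Second, this tail is asymptotic to a constant times $x^{-d}$, as the density shows. So for fixed $s$ we have $V_{T,s}\sim c_sT^{2/(s-2)}$ with $c_s>0$. All limits are taken as $T\to\infty$.

Take $\tau_1=0$, $\tau_2=1$ and $\mu_1-\mu_2=\Delta=T^{4/195}$. The index of arm $1$ always equals $\mu_1$. Since $2/98<4/195<2/97$,
\begin{equation}\label{eq:scales}
V_{T,100}=o(\Delta),\qquad\Delta=o(V_{T,s})\quad(4\le s\le99).
\end{equation}
For $4\le s\le99$, let $D_s=\{U_2(T-100,s)\le\mu_1\}$. By Lemma~\ref{lem:rep}, $D_s$ implies
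\[
Q_s\le(s-2)(\Delta\sqrt s-G_s)^2/V_{T-100,s}^2 .
\]
The chi-square density gives $\PP(Q_s\le y)\le(y/2)^{(s-2)/2}$. Conditioning on $G_s$ and using $V_{T-100,s}\sim V_{T,s}$, we obtain
\begin{equation}\label{eq:D}
\begin{split}
\PP(D_4)&\le(4+o(1))\,\Delta^2/V_{T,4}^2,\\
\PP(D_s)&=O\big((\Delta/V_{T,s})^{s-2}\big).
\end{split}
\end{equation}

Let $N=N_2(T)$. If $N\le99$, then arm $1$ is played in one of the last $100$ rounds. As $U_2(t,s)$ increases with $t$, the event $D_s$ then occurs for some $4\le s\le N$. By \eqref{eq:scales} and \eqref{eq:D}, $\PP(N\le99)\to0$, so $\Reg_T\ge(100-o(1))\Delta$. The same observation gives
\[
\E V_{T,N}^2\le V_{T,100}^2+\sum_{s=4}^{99}V_{T,s}^2\,\PP(D_s)\le(4+o(1))\Delta^2 .
\]
The right side of \eqref{eq:bound} is thus at most $8(5+\pi^2/3+o(1))\Delta$, which is less than $67\Delta$ for large $T$.\hfill$\square$

\smallskip
The choice $\tau_1=0$ is only a convenience. For fixed $T$, almost surely none of the finitely many values $U_2(t,s)$ equals $\mu_1$. Both sides of \eqref{eq:bound} are therefore continuous at $\tau_1=0$, and the violation persists for small $\tau_1>0$.

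Also, $100$ can be replaced by any larger integer $\ell$, with the exponent of $\Delta$ chosen strictly between $2/(\ell-2)$ and $2/(\ell-3)$. The regret is then at least $(\ell-o(1))\Delta$, and the estimate of $\E V_{T,N}^2$ is unchanged. So no larger absolute constants make the printed bound true.

\begin{thebibliography}{99}

\bibitem{HD} M.~K. Hanawal and S.~J. Darak, ``Exploiting side information for improved online learning algorithms in wireless networks,'' arXiv:2202.11699, 2022.

\bibitem{Nelson} B.~L. Nelson, ``Control variate remedies,'' \emph{Operations Research}, vol.~38, no.~6, pp.~974--992, 1990.

\bibitem{VH} A.~Verma and M.~K. Hanawal, ``Stochastic multi-armed bandits with control variates,'' in \emph{NeurIPS}, 2021, arXiv:2105.03962.

\bibitem{VHR} A.~Verma, M.~K. Hanawal, and A.~Rajkumar, ``Stochastic multi-armed bandits with limited control variates,'' arXiv:2603.02100, 2026.

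\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.

\bibitem{CHK} W.~Cowan, J.~Honda, and M.~N. Katehakis, ``Normal bandits of unknown means and variances: Asymptotic optimality, finite horizon regret bounds, and a solution to an open problem,'' arXiv:1504.05823, 2015.

\bibitem{JPZL} W.~Ji, Y.~Pan, R.~Zhu, and L.~Lei, ``Multi-armed bandits with machine learning-generated surrogate rewards,'' arXiv:2506.16658, 2025.

\bibitem{Lai} T.~L. Lai, ``On confidence sequences,'' \emph{Annals of Statistics}, vol.~4, no.~2, pp.~265--280, 1976.

\bibitem{RS} H.~Robbins and D.~Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Annals of Mathematical Statistics}, vol.~41, no.~5, pp.~1410--1429, 1970.

\bibitem{WR} H.~Wang and A.~Ramdas, ``Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance,'' arXiv:2310.03722, 2023.

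\bibitem{LHTB} M.~Lindon, D.~W. Ham, M.~Tingley, and I.~Bojinov, ``Anytime-valid linear models and regression adjusted causal inference in randomized experiments,'' arXiv:2210.08589, 2022.

\bibitem{Wallace} D.~L. Wallace, ``Bounds on normal approximations to Student's and the chi-square distributions,'' \emph{Annals of Mathematical Statistics}, vol.~30, no.~4, pp.~1121--1130, 1959.

\bibitem{Pinelis} I.~Pinelis, ``Monotone tail and moment ratio properties of Student's family of distributions,'' arXiv:1101.3289, 2011.

\end{thebibliography}
\end{document}
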